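\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\AS}{\mathit{AS}}
\newcommand{\fix}{\mathit{fix}}

\title{The Complexity of Ground ASP(Q) Programs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answer Set Programming with Quantifiers, ASP(Q), lets a program quantify over
the answer sets of its components. Amendola, Ricca and Truszczynski showed
that coherence of ground ASP(Q) programs is PSPACE-complete. They also showed
that for normal ground programs with a fixed number $n$ of quantifiers it is
$\Sigma^P_n$-complete or $\Pi^P_n$-complete, according to the first
quantifier. We give a shorter proof of these results. It consists of two
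translations, between programs and quantified predicates, neither of which
changes the quantifier prefix. The proof needs no oracles, no completeness
theorem for Quantified Boolean Formulas, no clausal normal forms, and no cases
on the parity of $n$. One encoding, made of rules $a\leftarrow\naf b$ and a
single constraint, gives all the lower bounds.
\end{abstract}

\noindent\textbf{Keywords:} ASP, Quantified Logics, Polynomial Hierarchy

\section{Introduction}

Answer Set Programming (ASP) describes the solutions of a problem as the
answer sets of a logic program \citep{GL91}. To reach problems throughout the
Polynomial Hierarchy, \citet{ART19} added quantifiers that range over answer
sets, and called the resulting language ASP(Q). Their main result (Theorem~3
of that paper) concerns normal ground programs with $n$ quantifiers: deciding
coherence is $\Sigma^P_n$-complete if the first quantifier is existential, and
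$\Pi^P_n$-complete if it is universal. Their Theorem~2 adds that, with no
bound on the number of quantifiers, the problem is PSPACE-complete for normal
and for disjunctive ground programs.

The original proof obtains the upper bounds from two inductions, one with
oracle machines and one with space estimates. It obtains the lower bounds from
completeness theorems for Quantified Boolean Formulas (QBFs). For the
hierarchy this takes two encodings, for 3-CNF and for 3-DNF, and four families
of QBFs, selected by the first quantifier and the parity of $n$.

The goal of this paper is to prove the same results with less. Our starting
point is that the four cases come from the clausal forms and have nothing to
do with ASP(Q). Writing a computation in CNF requires auxiliary variables,
which must be quantified existentially. They fit into the last quantifier
block only when that block is existential; otherwise one has to pass to the
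dual form. A stratified program, however, \emph{defines} its auxiliary atoms,
and needs no quantifier for them. We can therefore leave out QBFs and work
from the definition of the hierarchy, as a quantifier prefix followed by a
polynomial-time test.

We show that coherence of a normal ground program is a statement of this form
(Proposition~\ref{p:upper}), and that every statement of this form translates
into such a program (Proposition~\ref{p:lower}). Both propositions hold for an
arbitrary prefix, and both theorems follow from them. The techniques are
classical, and what we contribute is the shorter route. In the last part of
the paper we compare it with earlier proofs and name the source of each
ingredient.

\section{Formal Framework}

We first fix notation for ASP and ASP(Q), and then state the complexity theory
that we use. As in the complexity results of \citet{ART19}, all programs are
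ground, that is, they contain no variables.

\subsection{Answer Set Programming}\label{s:asp}

A \emph{program} is a finite set of \emph{rules}
\[
a_1\vee\dots\vee a_h\leftarrow b_1,\dots,b_k,\ \naf c_1,\dots,\naf c_l
\]
over ground atoms. A rule is a \emph{constraint} if $h=0$, and by a
\emph{fact} we mean a rule with $h=1$ and $k=l=0$. A program is \emph{normal}
if $h\le1$ in all its rules. It is \emph{stratified} if its predicates can be
given levels so that, in every rule, the level of each $a_i$ is at least that
of each $b_j$ and greater than that of each $c_j$. The \emph{Herbrand base}
$B_P$ consists of the ground atoms built from the predicates and constants
of $P$.

The \emph{reduct} $P^M$ by a set $M$ of atoms is obtained by deleting the
constraints and the rules with some $c_j\in M$, and then deleting all
remaining negative literals. The set $M$ is an \emph{answer set} of $P$,
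written $M\in\AS(P)$, if it is a minimal model of $P^M$ and satisfies the
constraints of $P$. A program that has an answer set is \emph{coherent}.

We use three standard algorithms \citep[see][]{DEGV01}. For normal $P$, one
tests $M\in\AS(P)$ in polynomial time, by computing the least model of $P^M$.
For arbitrary $P$, one tests it in polynomial space, by running through the
subsets of $M$. For stratified normal $P$, one tests coherence in polynomial
time, by computing the only candidate answer set level by level and checking
the constraints.

\subsection{Answer Set Programming with Quantifiers}

An \emph{ASP(Q) program} has the form
\begin{equation}\label{e:prog}
\Pi\;=\;Q_1^{st}P_1\ \cdots\ Q_n^{st}P_n:C,
\end{equation}
where $n\ge1$, each $Q_i$ is $\exists$ or $\forall$, each $P_i$ is a program,
and $C$ is a stratified normal program. The quantifiers need not alternate,
and the components may share atoms freely. We call $\Pi$ \emph{normal} if all
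$P_i$ are normal, \emph{existential} if $Q_1=\exists$, and \emph{universal} if
$Q_1=\forall$.

For $M\subseteq B_P$, let $\fix_P(M)$ consist of the facts $a$ for $a\in M$
and the constraints $\leftarrow a$ for $a\in B_P\setminus M$. Successive
choices of sets $M_1,\dots,M_n$ determine the programs
\[
F_0=\emptyset,\qquad P_i'=P_i\cup F_{i-1},\qquad F_i=\fix_{P_i'}(M_i).
\]
The program $\Pi$ is \emph{coherent} if
\begin{equation}\label{e:coh}
Q_1M_1\in\AS(P_1')\ \cdots\ Q_nM_n\in\AS(P_n'):\quad
C\cup F_n\text{ is coherent}.
\end{equation}
This is the recursive definition of \citet{ART19}, written out. The
\textsc{Coherence} problem asks whether a given ground ASP(Q) program is
coherent.

\begin{example}
Let $P_1=\{a\leftarrow\naf b;\ b\leftarrow\naf a\}$, $P_2=\{\leftarrow a\}$
and $C=\{\leftarrow b\}$. If $M_1=\{b\}$, then $P_2'$ has the answer set
$\{b\}$, which violates $C$. If $M_1=\{a\}$, then $P_2'$ has no answer set.
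The second choice makes $\exists^{st}P_1\forall^{st}P_2:C$ coherent, since the
universal quantifier then has an empty range.
\end{example}

We write $A$ for the set of atoms occurring in $\Pi$. An answer set contains
only head atoms, so all answer sets involved in \eqref{e:coh} are subsets of
$A$. An algorithm can thus ignore the constraints $\leftarrow a$ with
$a\notin A$. The rest of $F_i$ has at most $|A|$ rules, and it is computable
in polynomial time because $B_{P_i'}=B_{P_1\cup\dots\cup P_i}$.

\subsection{Complexity classes}\label{s:classes}

Reductions are polynomial-time many-one reductions. We use the textbook
definition of the hierarchy \citep[Chapter~5]{AB09}, which is equivalent to
the one by oracles \citep{Sto76,Wra76}. A language $L$ is in $\Sigma^P_n$
(resp.\ $\Pi^P_n$) if there are a polynomial-time predicate $R$ and a
polynomial $m=m(|w|)\ge1$ such that $w\in L$ exactly when
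\begin{equation}\label{e:quant}
Q_1y_1\in\{0,1\}^m\ \cdots\ Q_ny_n\in\{0,1\}^m:\quad R(w,y_1,\dots,y_n),
\end{equation}
where the quantifiers alternate and $Q_1=\exists$ (resp.\ $Q_1=\forall$).

We also use the simulation of deterministic computations by circuits
(\citealp{Lad75}; \citealp[Chapter~6]{AB09}), in the following form. Fix a
polynomial-time predicate $R$ on tuples of strings. Given $w$ and $n,m\ge1$,
one can build, in time polynomial in $|w|+n+m$, an acyclic circuit of NAND
gates that computes $R(w,y_1,\dots,y_n)$ from the $nm$ bits of
$y_1,\dots,y_n$. This fact is only a convenience:
Section~\ref{s:related} shows how to do without it.

\section{Complexity issues}

We now give the two translations. The first one moves the conditions
$M_i\in\AS(P_i')$ out of the quantifiers and into the final test. In terms of
a game between $\exists$ and $\forall$, whoever first makes an illegal move
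loses.

\begin{proposition}\label{p:upper}
There is a predicate $V$ such that a ground program $\Pi$ of the form
\eqref{e:prog} is coherent if and only if
\begin{equation}\label{e:free}
Q_1M_1\subseteq A\ \cdots\ Q_nM_n\subseteq A:\quad V(\Pi,M_1,\dots,M_n).
\end{equation}
It is decidable in polynomial space, and in polynomial time when $\Pi$ is
normal.
\end{proposition}

\begin{proof}
To evaluate $V$, look for the first $i$ with $M_i\notin\AS(P_i')$. If there is
one, accept exactly when $Q_i=\forall$. If there is none, accept exactly when
$C\cup F_n$ is coherent. These are at most $n+1$ of the tests from
Section~\ref{s:asp}, which gives the bounds on time and space.

Suppose that $M_1,\dots,M_{i-1}$ pass their tests and $M_i$ fails. Whatever
the later sets are, $V$ is false if $Q_i=\exists$ and true if $Q_i=\forall$.
Hence deleting this $M_i$ from the range of $Q_i$ does not change the truth
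value of \eqref{e:free}. Making all such deletions turns \eqref{e:free} into
\eqref{e:coh}.
\end{proof}

The second translation rests on one observation: the rules
$g\leftarrow\naf u$, one for each wire $u$ entering $g$, say that $g$ is a
NAND gate.

\begin{proposition}\label{p:lower}
Fix a polynomial-time predicate $R$. Given $w$, $m\ge1$ and any quantifiers
$Q_1,\dots,Q_n$, $n\ge1$, one can build, in time polynomial in $|w|+n+m$, a
normal ground program \eqref{e:prog} with these quantifiers that is coherent
if and only if \eqref{e:quant} holds.
\end{proposition}

\begin{proof}
Take a NAND circuit for $R(w,y_1,\dots,y_n)$. Let $o$ be its output and $X_i$
the set of inputs that carry $y_i$. Regard inputs and gates as atoms of arity
zero, add a new such atom $\bar x$ for each input $x$, and put
\begin{align*}
P_i&=\{\,x\leftarrow\naf\bar x;\ \ \bar x\leftarrow\naf x\mid x\in X_i\,\},\\
C&=\{\,g\leftarrow\naf u\mid u\text{ feeds the gate }g\,\}
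   \cup\{\,\leftarrow\naf o\,\}.
\end{align*}
Depth in the circuit stratifies $C$. Every reduct of $P_i'$ or of $C\cup F_n$
is a set of facts. So $M$ is an answer set of one of these programs exactly
when it satisfies the constraints and consists of the facts together with the
heads of those rules $a\leftarrow\naf b$ for which $b\notin M$.

No atom of $P_i$ occurs in $F_{i-1}$. For $P_i'$ the condition therefore says
that $M_i$ adds to $M_{i-1}$ exactly one of $x,\bar x$ for each $x\in X_i$
(with $M_0=\emptyset$). Thus choosing $M_i$ amounts to choosing $y_i$ and
keeping the earlier choices.

No gate occurs in $F_n$. For $C\cup F_n$ the condition therefore says that $M$
adds to $M_n$ exactly the gates fed by some $u\notin M$, and that $o\in M$.
Since the circuit is acyclic, the first requirement has a unique solution, in
which the added gates are those of value $1$ on the input $y_1,\dots,y_n$.
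Hence $C\cup F_n$ is coherent if and only if $R(w,y_1,\dots,y_n)$ holds, and
\eqref{e:coh} becomes \eqref{e:quant}.
\end{proof}

The two theorems of \citet{ART19} follow. We begin with prefixes of unbounded
length.

\begin{theorem}\label{t:pspace}
\textsc{Coherence} is PSPACE-complete for ground ASP(Q) programs, and also for
normal ground ASP(Q) programs.
\end{theorem}

\begin{proof}
(Membership) Evaluate \eqref{e:free} depth first. This needs space for $n$
subsets of $A$ and for one evaluation of $V$.

(Hardness) We bring a language $L$ in PSPACE into the form \eqref{e:quant} by
the usual bisection. Code the configurations of a deterministic
polynomial-space machine deciding $L$ by $m$-bit strings, with $m$ polynomial
in $|w|$. Let $f$ be its one-step map, taken to fix halting configurations and
strings that are not codes. We may assume a unique accepting configuration
$z$. If $s_w$ is the initial configuration, then $w\in L$ exactly when
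$f^{2^m}(s_w)=z$.

Now $f^{2k}(a)=b$ holds if and only if, for some $c$, both $f^k(a)=c$ and
$f^k(c)=b$. Applying this $m$ times, we find that $w\in L$ exactly when
$\exists c_1\forall d_1\cdots\exists c_m\forall d_m:R$, with all variables in
$\{0,1\}^m$. Here the polynomial-time predicate $R$ starts from
$(a,b)=(s_w,z)$. For $i=1,\dots,m$ it replaces $(a,b)$ by $(a,c_i)$ or by
$(c_i,b)$, according to the first bit of $d_i$, and at the end it tests
whether $f(a)=b$. Proposition~\ref{p:lower} now reduces $L$ to coherence of
normal programs.
\end{proof}

For prefixes of fixed length we obtain the main result. Its proof does not use
Theorem~\ref{t:pspace}.

\begin{theorem}\label{t:main}
For every fixed $n\ge1$, \textsc{Coherence} of normal ground ASP(Q) programs
with $n$ quantifiers is $(i)$ $\Sigma^P_n$-complete for existential programs,
and $(ii)$ $\Pi^P_n$-complete for universal programs.
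\end{theorem}

\begin{proof}
(Membership) The prefix of \eqref{e:free} has at most $n$ maximal runs of
equal quantifiers. Let $y_j$ list, as bit vectors, the sets $M_i$ of the
$j$-th run. Then \eqref{e:free} takes the form \eqref{e:quant}, with $w=\Pi$,
$m=n(|w|+1)$, and $n$ alternating quantifiers beginning with $Q_1$. The
predicate $R$ rejects inputs outside the syntactic class in question. On other
inputs it reads the runs from $\Pi$, ignores surplus bits and strings, and
evaluates $V$. By Proposition~\ref{p:upper} it takes polynomial time.

(Hardness) Every language in $\Sigma^P_n$ (resp.\ $\Pi^P_n$) is given by
\eqref{e:quant} with $Q_1=\exists$ (resp.\ $Q_1=\forall$).
Proposition~\ref{p:lower} is the required reduction.
\end{proof}

We note that both lower bounds hold for programs in which every rule has the
form $a\leftarrow\naf b$, apart from one constraint $\leftarrow\naf o$ in $C$.

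\section{Related Work and Discussion}\label{s:related}

We now set the proof beside the earlier ones, and show that no difficulty is
concealed in the use of circuits.

\paragraph{Circuits vs QBFs.}
The programs $P_i$ of Proposition~\ref{p:lower} are the usual guessing
programs, and \citet{ART19} use them too. The difference lies in $C$ and in
the starting point of the reduction. Their lower bounds rest on the
completeness of QBFs with a 3-CNF or 3-DNF matrix \citep{SM73,Sto76,Wra76}.
For the hierarchy, the standard proof of that completeness starts from
\eqref{e:quant} and simulates $R$, as we do. It then introduces variables for
the intermediate values, writes clauses for them, merges them into the last
quantifier block, and dualizes if that block is universal. After this, each of
the two normal forms needs its own encoding in ASP(Q). In our proof the rules
$g\leftarrow\naf u$ and one constraint replace everything that comes after the
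simulation.

\paragraph{Circuits vs machines.}
Proposition~\ref{p:lower} can also be proved with no appeal to circuits, by
letting $C$ run the machine. The simulation is the classical one for positive
programs \citep[see][]{DEGV01}; \citet{MR03} encode machines directly under
the stable model semantics to capture search problems in NP.

Let a deterministic machine with one two-way infinite tape decide $R$ in
polynomial time. It starts on the blank cell $0$ with the input to its right,
each bit of each $y_i$ in a cell of its own. Record the state in the scanned
cell, and let halted configurations repeat. The next content of a cell is then
a fixed function $\delta(a,b,c)$ of the contents of its left neighbor, itself
and its right neighbor. Arrange that, after halting, cell $0$ holds a symbol
$\mathit{no}$ exactly when the machine rejects. Let $t$ be a polynomial bound
on both the running time and the input length.

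Use atoms $[s,j,a]$ of arity zero, read as ``at time $s$, cell $j$ holds
$a$''. Keep the programs $P_i$, with $x=[0,j,1]$ and $\bar x=[0,j,0]$ for the
bit of $y_i$ in cell $j$. Let $C$ consist of facts giving the initial contents
of all other cells $j$ with $|j|\le t$, the constraint
$\leftarrow[t,0,\mathit{no}]$, and, for all cell contents $a,b,c$, the rules
\[
[s+1,j,\delta(a,b,c)]\leftarrow[s,j-1,a],\ [s,j,b],\ [s,j+1,c]
\qquad(0\le s<t,\ |j|<t-s).
\]
This program has polynomial size and no negation, so it is stratified.
Consider the least model of $C\cup F_n$ with the constraints removed. By
induction on $s$, for $|j|\le t-s$ it contains $[s,j,a]$ exactly when cell $j$
holds $a$ at time $s$. It satisfies the constraints of $F_n$, since no atom of
any $P_i$ is a head in $C$. So $C\cup F_n$ is coherent if and only if
$R(w,y_1,\dots,y_n)$ holds, as required.

\paragraph{Predicates vs translations to QBF.}
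\citet{ACRT22} and \citet{FMR23} translate ASP(Q) programs into QBFs in order
to build solvers. They encode each component in CNF and join the encodings in
a nested formula, using a conjunction at each existential quantifier and an
implication at each universal one. Our predicate $V$ applies the same familiar
way of relativizing quantifiers, and theirs is the closest earlier
construction. As $V$ is an algorithm, it can test answer sets directly, so we
need no translation of programs into clauses. It replaces both inductions of
the original proof.

\paragraph{Further related work.}
\citet{FLRSS21} study quantifiers over atoms. They prove PSPACE-completeness
of their language through translations to and from QBF, and relate it to
ASP(Q). \citet{MRT24} and \citet{CMR26} extend the complexity analysis to weak
constraints, taking Theorem~\ref{t:main} as known. The former also merge
adjacent equal quantifiers by rewriting programs, and the latter describe
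programs with two quantifiers as games. Finally, the bisection in
Theorem~\ref{t:pspace} is due to \citet{Sav70}, and its form with alternating
quantifiers to \citet{SM73} and \citet{CKS81}.

\section{Conclusions}

We have reproved the complexity classification of coherence for ground ASP(Q)
programs: PSPACE-completeness in general, and completeness for the $n$-th
level of the Polynomial Hierarchy for normal programs with $n$ quantifiers.
The result for the hierarchy needs only two properties of normal programs.
Their answer sets can be recognized in polynomial time, and they can guess
strings and evaluate a polynomial-time predicate on them, the latter with
stratified rules alone. Neither property involves the quantifier prefix, which
is why one argument covers all levels.

\end{document}
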